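# A short level-set proof of the safety theorem for the predictive safety filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The predictive safety filter of Wabersich and Zeilinger keeps an uncertain nonlinear system within its constraints with a prescribed probability, whichever inputs a learning algorithm proposes. The guarantee requires a terminal safe set, local incremental stabilizability, a model confidence map with a small Lipschitz constant, a small admissible error set, and initial feasibility. We give a short proof with the original, horizon-independent constants. After adding a constant to the constraints, the whole tightening schedule becomes multiplication of one scalar level by a fixed factor. A nominal step lowers this level, and a single induction shows that a model error raises it by no more than the amount gained. Like the original proof, ours uses that the radius of the admissible error set is at most proportional to its scaling parameter. We state this as a hypothesis and show that it cannot be omitted.

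## 1 Introduction

A learning algorithm that controls a physical system may propose inputs that lead to constraint violations. The predictive safety filter (PSF) of Wabersich and Zeilinger (2021) guards against this by searching, at every time step, for a backup plan that ends in a known safe set. Plans are computed with an inexact model and tightened constraints. If no plan of full length exists, the filter looks for a shorter one.

Theorem 4.6 of that paper guarantees safety in probability. Its main difficulty is to show that the shorter plan exists although the real state has left the previous prediction. The original proof constructs a candidate trajectory and bounds its distance from the shifted previous plan. It then verifies the state, terminal, input, and confidence constraints in turn, the last through a separate lemma on enlarged error sets.

*Concept:* The tightening at prediction step $i$ is $\sigma(1-q^i)$, where $q\in(0,1)$ and $\sigma=\epsilon/(1-q)$. Measured from the limiting tightening $\sigma$, all stage constraints read $g\le q^i\sigma$ for one scalar function $g$. Replacing $\sigma$ on the right by a variable *level* removes the prediction index, because the tail of a plan of level $s$ is a plan of level $qs$. A nominal step therefore takes the level from $\sigma$ to $q\sigma$. An admissible model error adds at most $\epsilon$, and

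$$q\sigma+\epsilon=\sigma .$$

*Contributions:* We turn this observation into a self-contained proof, consisting of the reformulation in Section 4.1 and the appendix. It has one lemma, which concerns only the nominal model and is proved by looking at a single step. It needs no candidate sequences, deviation bounds along the horizon, or enlarged error sets.

The result, Theorem 4.5, assumes a terminal safe set, local incremental stabilizability, a Lipschitz confidence map, error sets of radius $O(\gamma)$, and initial feasibility. The smallness conditions on the Lipschitz constant and on $\gamma$ are those of the original proof. The theorem covers every planning horizon, both finite and infinite operation, and terminal sets that are not invariant.

*Discussion:* Neither the theorem nor the use of a tracking feedback to absorb model errors is new. Unrolling our induction would recover the known candidate trajectory. Our contribution is the inductive statement that makes its construction and verification unnecessary.

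The radius bound on the error sets is stated and used in the original paper, where it is presented as a consequence of a norm inequality. That deduction needs an additional condition, such as symmetry, so we assume the bound directly. Section 5 shows that the theorem is false under the norm inequality alone.

## 2 Related Work

*Constraint tightening:* Tightening constraints along the horizon is a standard technique in robust model predictive control, see Chisci et al. (2001). Richards and How (2006) combine it with a variable horizon to steer linear systems into targets that are not invariant. The geometric tightening considered here, and its analysis through incremental stabilizability, are due to Köhler et al. (2018). Both Hertneck et al. (2018) and Wabersich and Zeilinger (2021, Lemmas A.3 and A.4) adapt that analysis. The latter is the only earlier proof of the present theorem that we know.

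Köhler et al. (2021) already treat general Lipschitz constraints in a unified way and bound state and input dependent uncertainty by a scalar function. We use both devices. Their controller optimizes over tube sizes, and its feasibility proof constructs a candidate for the trajectory and the tube.

*Level sets and value functions:* Backward recursions for the states that can reach a target go back at least to Bertsekas and Rhodes (1971). Our levels are a discrete-time relative of the exponentially weighted value functions of Choi et al. (2021) and Gong and Herbert (2024). Balancing a Lyapunov decrease against a disturbance is familiar from input-to-state stability (Jiang and Wang, 2001). We apply these ideas to the feasible sets of the unmodified PSF.

*Recent predictive safety filters:* Frauenknecht et al. (2026) combine reachable sets of neural network ensembles with a certainty constraint. Sun and Xue (2026) execute stored plans with an explicit contracting feedback. These filters differ from the one below, which replans from the measured state and never evaluates a tracking feedback.

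## 3 Problem Statement

*Notation:* We write $|\cdot|$ for the Euclidean norm, $\max(w)$ for the largest entry of a vector $w$, and $\mathbf 1$ for a vector of ones. The row sum norm of a matrix is $\|A\|_\infty$, so $w\mapsto\max(Aw)$ is $\|A\|_\infty$-Lipschitz.

The real system is

$$x(k+1)=f(x(k),u(k);\theta_{\mathcal R}),$$

with random parameter $\theta_{\mathcal R}$ and possibly random initial state. The dynamics are defined on $\mathbb X\times\mathbb U$, where

$$\mathbb X=\{x\in\mathbb R^n: A_xx\le\mathbf 1\},\qquad \mathbb U=\{u\in\mathbb R^m: A_uu\le\mathbf 1\}.$$

For a fixed estimate $\bar\theta$, the nominal model and its error are

$$\bar f(x,u)=f(x,u;\bar\theta),\qquad e(k)=x(k+1)-\bar f(x(k),u(k)).$$

A learning algorithm proposes arbitrary inputs $u_{\mathcal L}(k)$. Given $p_{\mathcal S}>0$ and $\bar N\in\mathbb N\cup\{\infty\}$, the filter must choose $u(k)$ so that

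$$\Pr\big(x(k)\in\mathbb X,\ u(k)\in\mathbb U\ \text{ for all } 0\le k\le\bar N\big)\ge p_{\mathcal S}. \tag{1}$$

If the state leaves $\mathbb X$ or the filter cannot return an input, the run stops and counts as unsafe.

## 4 Predictive safety filter

Section 4.1 recalls the filter and rewrites its constraints in terms of levels. Section 4.2 gives the assumptions and the theorem, and Section 4.3 interprets the constants.

### 4.1 Nominal plans and their levels

The filter uses a terminal set $\mathcal S^t=\{x:a_{\mathcal S}(x)\le\mathbf 1\}$ with a terminal filter $\pi^t_{\mathcal S}$, a set $\mathcal E_{p_{\mathcal S}}(x,u)$ of plausible model errors at each state and input, and an admissible error set

$$\mathcal E^\gamma=\{e:a_{\mathcal E}(e)\le\gamma\mathbf 1\},\qquad 0<\gamma\le1 .$$

For $\epsilon>0$ and $\rho\in(0,1)$, put

$$q=\sqrt\rho,\qquad \sigma=\frac{\epsilon}{1-q},\qquad \epsilon_i=\sigma(1-q^i).$$

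The online problem $P_H(x)$ with horizon $H\ge1$ minimizes the distance from $v_0$ to $u_{\mathcal L}$ over plans $\mu_0=x$, $\mu_{i+1}=\bar f(\mu_i,v_i)$ that satisfy, for $0\le i<H$,

$$
\begin{aligned}
&A_x\mu_i\le(1-\epsilon_i)\mathbf 1,\qquad A_uv_i\le(1-\epsilon_i)\mathbf 1,\\
&\mathcal E_{p_{\mathcal S}}(\mu_i,v_i)\subseteq\{e:a_{\mathcal E}(e)\le\gamma(1-\epsilon_i)\mathbf 1\},\\
&a_{\mathcal S}(\mu_H)\le(1-\epsilon_H)\mathbf 1 .
\end{aligned}\tag{2}
$$

**Algorithm (PSF; Wabersich and Zeilinger, 2021, Algorithm 2).** Fix $N\ge1$. At time $k$:

1. If $P_N(x(k))$ is feasible, set $H(k)=N$. Otherwise set $H(k)=\max\{H(k-1)-1,0\}$.
2. If $H(k)\ge1$, solve $P_{H(k)}(x(k))$ and apply $u(k)=v_0$.
3. If $H(k)=0$, apply $u(k)=\pi^t_{\mathcal S}(k,x(k),u_{\mathcal L}(k))$.

We never use optimality, so step 2 may return any feasible plan.

*Levels:* Define

$$
\begin{aligned}
b(x,u)&=\sup\{\max(a_{\mathcal E}(e)):e\in\mathcal E_{p_{\mathcal S}}(x,u)\},\\
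g(x,u)&=\sigma-1+\max\{\max(A_xx),\ \max(A_uu),\ b(x,u)/\gamma\},\\
h(x)&=\sigma-1+\max(a_{\mathcal S}(x)),
\end{aligned}
$$

where the value $+\infty$ is allowed. Since $1-\epsilon_i=1-\sigma+q^i\sigma$, the constraints (2) say exactly that $g(\mu_i,v_i)\le q^i\sigma$ and $h(\mu_H)\le q^H\sigma$. In particular,

$$g(x,u)\le\sigma\iff x\in\mathbb X,\quad u\in\mathbb U,\quad \mathcal E_{p_{\mathcal S}}(x,u)\subseteq\mathcal E^\gamma. \tag{3}$$

For $s\in[0,\sigma]$, define the states that have a plan of level $s$ by

$$
\begin{aligned}
F_0(s)&=\{x:h(x)\le s\},\\
F_{H+1}(s)&=\{x:\ g(x,u)\le s\text{ and }\bar f(x,u)\in F_H(qs)\text{ for some }u\}.
\end{aligned}\tag{4}
$$

By (3), this evaluates $\bar f$ only on its domain. We have $F_0(\sigma)=\mathcal S^t$, and $P_H(x)$ is feasible if and only if $x\in F_H(\sigma)$. The first input of every feasible plan satisfies

$$g(x,v_0)\le\sigma,\qquad \bar f(x,v_0)\in F_{H-1}(q\sigma). \tag{5}$$

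Thus the nominal successor has a plan of level $q\sigma$, while the next problem only asks for level $\sigma$. The difference $\epsilon$ is available for the model error.

### 4.2 Safety under model uncertainty

The first three assumptions correspond to Assumptions 4.2, 4.3, and 4.5 of Wabersich and Zeilinger (2021).

**Assumption 4.1 (terminal safe set).** The map $a_{\mathcal S}$ is Lipschitz with constant $L_{\mathcal S}>0$, and $\mathcal S^t\subseteq\mathbb X$. The filter $\pi_{\mathcal S}^t$ takes values in $\mathbb U$. Started at any time from a state in $\mathcal S^t$, it keeps the real system in $\mathbb X$, whatever the learning inputs.

**Assumption 4.2 (local incremental stabilizability).** For the rate $\rho$ used in the tightening, there are maps $V,\pi$ and constants $c_l,c_u,\delta>0$, $\pi_{\max}\ge0$ with the following properties. For all $x,\mu\in\mathbb R^n$ and $v\in\mathbb U$,

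$$c_l|x-\mu|^2\le V(x,\mu,v)\le c_u|x-\mu|^2. \tag{6}$$

If $V(x,\mu,v)\le\delta$, then $u=\pi(x,\mu,v)$ satisfies

$$|u-v|\le\pi_{\max}|x-\mu|. \tag{7}$$

If moreover $x,\mu\in\mathbb X$ and $u\in\mathbb U$, then

$$V(\bar f(x,u),\bar f(\mu,v),v^+)\le\rho V(x,\mu,v)\quad\text{for all }v^+\in\mathbb U. \tag{8}$$

Stating (6) and (7) on all of $\mathbb R^n$ costs nothing. Wherever $V$ or $\pi$ is not already defined, take $V=c_l|x-\mu|^2$ or $\pi=v$, respectively.

**Assumption 4.3 (model confidence map).** The map $\mathcal E_{p_{\mathcal S}}$ sends points of $\mathbb R^n\times\mathbb R^m$ to nonempty subsets of $\mathbb R^n$ and is $L_{\mathcal E}$-Lipschitz in the Hausdorff metric. With probability at least $p_{\mathcal S}$,

$$e(k)\in\mathcal E_{p_{\mathcal S}}(x(k),u(k))\quad\text{at all executed steps }k\le\bar N. \tag{9}$$

The last assumption records the properties of the error sets on which the original proof relies.

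**Assumption 4.4 (admissible errors).** The map $a_{\mathcal E}$ is Lipschitz with constant $L_a>0$. There is $\kappa>0$ such that $|e|\le\kappa\gamma$ for all $\gamma\in(0,1]$ and $e\in\mathcal E^\gamma$.

**Theorem 4.5** (Wabersich and Zeilinger, 2021, Theorem 4.6, with explicit constants). *Let Assumptions 4.1–4.4 hold, let $\epsilon>0$, and put $\beta=\kappa^{-1}\sqrt{c_l/c_u}$. Suppose that*

$$L_{\mathcal E}\le c\,\epsilon,\qquad c=\frac{\beta}{L_a(1+\pi_{\max})}, \tag{10}$$

*and choose any $\gamma$ with*

$$0<\gamma\le\min\left\{1,\ \frac1\kappa\sqrt{\frac{\delta}{c_u}},\ \frac{\beta\epsilon}{\max\{\|A_x\|_\infty,\ \pi_{\max}\|A_u\|_\infty,\ L_{\mathcal S}\}}\right\}. \tag{11}$$

*For every $N\ge1$ such that $P_N(x(0))$ is almost surely feasible, the PSF achieves (1) for arbitrary learning inputs.*

The proof is completed in the appendix.

### 4.3 Design parameters

Put $\lambda=\beta\epsilon/\gamma$. Apart from $0<\gamma\le1$, conditions (10) and (11) are equivalent to

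$$
\begin{gathered}
\max\Big\{\|A_x\|_\infty,\ \pi_{\max}\|A_u\|_\infty,\ L_{\mathcal S},\ \frac{(1+\pi_{\max})L_aL_{\mathcal E}}{\gamma}\Big\}\le\lambda,\\
c_u\kappa^2\gamma^2\le\delta .
\end{gathered}\tag{12}
$$

The first line makes $\lambda$ a common bound on the sensitivity of all constraints under tracking. The second keeps admissible errors within the region where tracking is available. Decreasing $\gamma$ enforces every requirement except the one on $L_{\mathcal E}$, from which $\gamma$ cancels. This explains the separate condition (10).

The constant $c$ and the four nontrivial bounds in (11) coincide with $c$ and $\gamma_1,\dots,\gamma_4$ in the proof of Lemma A.4 of Wabersich and Zeilinger (2021). None depends on $N$ or $\bar N$.

## 5 An example concerning the error set

Wabersich and Zeilinger (2021) require

$$c_{\mathcal E}|e|\le|a_{\mathcal E}(e)|\le L_a|e| \tag{13}$$

and deduce the radius bound of Assumption 4.4 with $\kappa=\sqrt{n_{\mathcal E}}/c_{\mathcal E}$, where $n_{\mathcal E}$ is the number of components of $a_{\mathcal E}$. The deduction passes from $a_{\mathcal E}(e)\le\gamma\mathbf 1$ to $\|a_{\mathcal E}(e)\|_\infty\le\gamma$. This is valid if the components are nonnegative or occur in opposite pairs, and it covers the norm balls in their examples. The radius bound also holds whenever $a_{\mathcal E}$ is positively homogeneous and $\mathcal E^1$ is bounded.

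In general, (13) cannot replace the radius bound, even for compact error sets. Take

$$\mathbb X=\mathbb U=[-1,1],\qquad f(x,u;\theta)=\theta u^2,\qquad\bar\theta=0,$$

with $\theta_{\mathcal R}=\pm2$ equally likely. Assumptions 4.1–4.3 hold with

$$a_{\mathcal S}(x)=|x|,\quad \pi^t_{\mathcal S}=0,\quad V=|x-\mu|^2,\quad \pi=v,\quad \mathcal E_{p_{\mathcal S}}\equiv[-2,0],$$

where $p_{\mathcal S}=1/2$ and $L_{\mathcal E}=0$. The Lipschitz map $a_{\mathcal E}(e)=(e,\ |e+2|-2)$ satisfies (13) with constants $1$ and $\sqrt2$, and gives $\mathcal E^\gamma=[-4-\gamma,\gamma]$.

Let $N=1$, $\epsilon=1/2$, and $x(0)=0$. For every $\gamma\in(0,1]$, the filter accepts $u_{\mathcal L}(0)=1$. Then $x(1)=\pm2\notin\mathbb X$ with probability one.

## 6 Conclusion

The feasible sets of the predictive safety filter belong to a family indexed by a horizon and a scalar level. Under Assumptions 4.1–4.4 and the original parameter bounds, a nominal step frees an amount $\epsilon$ of this level and an admissible model error uses at most $\epsilon$. Starting from a feasible problem, this gives feasibility of the shrinking-horizon problems, and hence safety, with the prescribed probability.

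## A Appendix

### A.1 Suprema and the Hausdorff metric

Let $z,z'\in\mathbb R^n\times\mathbb R^m$ and $e\in\mathcal E_{p_{\mathcal S}}(z)$. Every $e'\in\mathcal E_{p_{\mathcal S}}(z')$ gives $\max(a_{\mathcal E}(e))\le b(z')+L_a|e-e'|$, and Assumption 4.3 gives $\inf_{e'}|e-e'|\le L_{\mathcal E}|z-z'|$. Taking the infimum over $e'$ and then the supremum over $e$, we obtain

$$b(z)\le b(z')+L_aL_{\mathcal E}|z-z'|. \tag{14}$$

### A.2 Proof of Theorem 4.5

We measure deviations in the same units as levels by

$$d(x,\mu)=\lambda\sup_{v\in\mathbb U}\sqrt{V(x,\mu,v)/c_l}.$$

By (6) and the definition of $\lambda$,

$$\lambda|x-\mu|\le d(x,\mu)\le\frac{\epsilon}{\kappa\gamma}|x-\mu|. \tag{15}$$

**Lemma A.1.** *Under the hypotheses of Theorem 4.5, let $H\ge0$, $s\ge0$, $0\le t\le\epsilon$, and $s+t\le\sigma$. Then*

$$\mu\in F_H(s),\quad d(x,\mu)\le t\quad\Longrightarrow\quad x\in F_H(s+t).$$

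*Proof.* We use induction on $H$. For $H=0$, (12) and (15) give $h(x)\le h(\mu)+\lambda|x-\mu|\le s+t$.

Now let $\mu\in F_{H+1}(s)$, and choose $v$ with $g(\mu,v)\le s$ and $\bar f(\mu,v)\in F_H(qs)$. By (3), $(\mu,v)\in\mathbb X\times\mathbb U$. Since $d(x,\mu)\le\epsilon$,

$$V(x,\mu,v)\le c_l\epsilon^2/\lambda^2=c_u\kappa^2\gamma^2\le\delta,$$

so $u=\pi(x,\mu,v)$ satisfies (7). In particular, $|(x,u)-(\mu,v)|\le(1+\pi_{\max})|x-\mu|$. By (7), (12), and (14), each of the three terms in the maximum defining $g$ increases by at most $\lambda|x-\mu|\le t$ from $(\mu,v)$ to $(x,u)$. Hence

$$g(x,u)\le s+t\le\sigma .$$

By (3), $(x,u)\in\mathbb X\times\mathbb U$. Thus (8) applies for every $v^+\in\mathbb U$ and gives

$$d(\bar f(x,u),\bar f(\mu,v))\le qt .$$

The induction hypothesis for $(qs,qt)$ yields $\bar f(x,u)\in F_H(q(s+t))$. By (4), $x\in F_{H+1}(s+t)$. ∎

*Proof of Theorem 4.5.* With probability at least $p_{\mathcal S}$, the problem $P_N(x(0))$ is feasible and (9) holds. Fix such an outcome. We claim that at every time $k\le\bar N$ one of the following holds:

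- **(a)** $H(k)\ge1$ and $x(k)\in F_{H(k)}(\sigma)$;
- **(b)** $H(k)=0$, and $x(k)$ was reached from a state in $\mathcal S^t$ by zero or more steps of $\pi^t_{\mathcal S}$.

In either case the filter returns an input and $(x(k),u(k))\in\mathbb X\times\mathbb U$. This follows from (3) and (5) in case (a), and from Assumption 4.1 in case (b). The claim therefore implies (1).

Case (a) holds whenever $P_N(x(k))$ is feasible, in particular at $k=0$. Suppose that the claim holds at $k<\bar N$ and that $P_N(x(k+1))$ is infeasible. If (b) holds at $k$, it also holds at $k+1$.

If (a) holds at $k$, write $H=H(k)$ and $\mu=\bar f(x(k),u(k))$. By (5), $\mu\in F_{H-1}(q\sigma)$. By (3), (5), and (9), $x(k+1)-\mu=e(k)\in\mathcal E^\gamma$. Assumption 4.4 and (15) then give $d(x(k+1),\mu)\le\epsilon$, and Lemma A.1 yields

$$x(k+1)\in F_{H-1}(q\sigma+\epsilon)=F_{H-1}(\sigma).$$

Since $H(k+1)=H-1$ and $F_0(\sigma)=\mathcal S^t$, this is (a) if $H\ge2$ and (b) if $H=1$. ∎
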